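# SAMPLE AVERAGE APPROXIMATION IS MINIMAX FOR THE OPTIMAL VALUE, UP TO CONSTANTS, UNDER WORST-CASE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately any method can determine the optimal value of a stochastic program from $n$ observations. For every bounded objective and every $n\ge2$, we show that sample average approximation is minimax up to a universal constant, when the worst case is taken over input distributions and over known deterministic constraints on the decision. The constraints cannot be omitted from this statement. The underlying lower bound is local. It holds over any set of input distributions with probability at least one half under the noninformative Dirichlet posterior, and its size can be computed from that posterior. We also obtain a lower bound for optimality gaps, and the minimax rate for the optimal value of normalized Lipschitz concave programs in every finite-dimensional norm. The proof hides a good decision in a random subtree of a majorizing-measure partition.

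## 1 INTRODUCTION

Consider the stochastic program

$$\sup_{\theta\in\Theta}\ \{H_P(\theta)=E_P[h(X;\theta)]\},\tag{1}$$

where the distribution $P$ is known only through $n$ independent observations. Sample average approximation (SAA) replaces $P$ by the empirical distribution $\hat P$. The resulting optimal value is optimistic, and when many decisions compete, its bias can far exceed the standard error of any one decision. We study whether this error is a defect of SAA or a limit on what the data can reveal.

Two bodies of work bear on the question. The first constructs intervals and bias corrections. It includes central limit theorems (Shapiro, Dentcheva, and Ruszczyński 2014), uniform deviation bounds (Shapiro and Nemirovski 2005), batching (Mak, Morton, and Wood 1999), the jackknife (Partani, Morton, and Popova 2006) and bagging (Lam and Qian 2018). Lam and Zhou (2015) proposed empirical likelihood, Dirichlet and bootstrap intervals, aiming for finite-sample reliability without the conservatism of uniform bounds. Lam and Zhou (2017) and Duchi, Glynn, and Namkoong (2021) developed the asymptotic theory of the first of these.

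The second body of work proves lower bounds. Two-point arguments give the order of a single standard error; see Guigues, Juditsky, and Nemirovski (2017) for stochastic programs. Larger bounds are known for particular functionals, mostly through moment matching (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). This literature also shows that SAA can be beaten. For the optimal value of a linear objective over a cube, the best estimator gains an unbounded factor (Valiant and Valiant 2011; Jiao, Han, and Weissman 2018). In some regression models, the optimal value can be estimated long before a good decision can be found (Kong and Valiant 2018). One might therefore hope for a general procedure that is much more accurate than SAA.

We show that no procedure gains more than a constant factor in the worst case, once it has to handle deterministic constraints. A constraint restricts the decision to a known set $S\subseteq\Theta$ and leaves $h$ unchanged. For bounded $h$ and all $n\ge2$, we prove the following with universal constants.

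1. The minimax error for the optimal value, under the hardest constraint, has the same order as the worst-case error of SAA. If a known deterministic cost may also be added, it has the order of the worst-case uniform deviation $E\sup_\theta|H_{\hat P}-H_P|$. Estimating one number is then as hard as estimating the whole objective (Theorem 3).
2. The obstruction is local. Fix any $n$ data points and any set of distributions with Dirichlet posterior probability at least one half. For some constraint, the minimax error over this set, given $n$ fresh observations, is at least a constant times the length of the 95% Dirichlet credible interval for (1) (Theorems 1 and 2).
3. For Lipschitz concave objectives normalized at one point, in any finite-dimensional norm, the minimax error for the hardest objective has the order of the Rademacher complexity of linear functions (Theorem 5).

Section 2 treats the optimal value and Section 3 the optimality gap. Section 4 compares the results with earlier ones and records their limitations. Section 5 works out the concave case.

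## 2 LIMITS ON QUANTIFYING THE OPTIMAL VALUE

### 2.1 A Lower Bound from the Dirichlet Posterior

We begin with notation. The letters $c$ and $C$ denote positive universal constants whose values may change.

**Assumption 1** The set $\Theta$ is countable, $h$ is bounded and measurable in $x$, and $n\ge2$.

No constant depends on the bound on $h$. If $\Theta\subseteq\mathbb R^p$ and $h$ is continuous in $\theta$, one can pass to a countable dense subset.

All subsets of $\Theta$ below are nonempty. Write $z_S(P)=\sup_{\theta\in S}H_P(\theta)$. For a family $\mathcal P$ of distributions, let $\mathcal E(S,\mathcal P)$ be the infimum of those $\delta$ for which some estimator $\tilde z$, based on $n$ independent observations, satisfies

$$\sup_{P\in\mathcal P}\Pr\nolimits_P\big(|\tilde z-z_S(P)|>\delta\big)\le 1/3 .$$

The estimator may be randomized and may be designed for $h$, $S$ and $\mathcal P$. For $T\subseteq\Theta$, put

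$$\mathcal E^*(T,\mathcal P)=\sup\{\mathcal E(S,\mathcal P):S\subseteq T\text{ finite}\}.$$

These quantities also limit confidence intervals. Suppose an interval for $z_S$ has 95% coverage on $\mathcal P$, and let $\delta<\mathcal E(S,\mathcal P)$. Its midpoint is an estimator, so at some $P\in\mathcal P$ its length exceeds $2\delta$ with probability above $1/4$.

Now fix points $x_1,\dots,x_n$, with repetitions allowed, and let $\hat H(\theta)=n^{-1}\sum_i h(x_i;\theta)$. We identify a probability vector $q$ with $\sum_iq_i\delta_{x_i}$. Let $\Pi$ be the $Dir(1,\dots,1)$ law of $q$. This is the Bayesian bootstrap of Rubin (1981), the noninformative limit of the Dirichlet method in Lam and Zhou (2015). Define the *spread* and the *range* of $T$ by

$$D(T)=E_\Pi\sup_{\theta\in T}|H_q(\theta)-\hat H(\theta)|,\qquad R(T)=\sup_T\hat H-\inf_T\hat H .$$

**Theorem 1** Under Assumption 1, let $T\subseteq\Theta$ have spread $D>0$ and range $R$.

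(i) For every measurable $\mathcal Q$ with $\Pi(\mathcal Q)\ge1/2$,

$$\mathcal E^*(T,\mathcal Q)\ge\frac{cD}{\log(2+R/D)} .$$

(ii) There is a set $\mathcal Q$ with $\Pi(\mathcal Q)\ge1/2$ on which SAA has mean absolute error at most $6D$ for every $S\subseteq T$. For this set, $\mathcal E^*(T,\mathcal Q)\le18D$.

The two bounds match up to constants when $R\le D$, that is, when the decisions in $T$ are statistically tied.

The proof compares two scenarios. In the first, $S$ contains a decision tailored to the true weights $q$. In the second, $q$ is drawn without reference to $S$. The set $S$ must be rich enough that the data cannot separate these scenarios. It must also be sparse enough that none of its members does as well as the tailored decision by chance. We meet both requirements by thinning $T$ at all scales simultaneously.

We use the following published facts.

**(F1)** Let $(u_\theta)_{\theta\in T}$ be a finite family in $\mathbb R^d$, with Gaussian width $w=E\max_\theta\langle\gamma,u_\theta\rangle$ for a standard normal vector $\gamma$. There are nested partitions $\mathcal A_k$ of $T$, with $|\mathcal A_k|\le2^{2^k}$, such that

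$$\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(\theta)\le Cw\quad\text{for all }\theta .$$

Here $A_k(\theta)$ is the cell containing $\theta$, and diameters are those of the corresponding vectors. This is the majorizing measure theorem (Talagrand 2014, Theorem 2.4.1).

**(F2)** Let $\mu$ be a standard normal law conditioned on a convex body. If $f$ is 1-Lipschitz with median $m$, then $\mu(f\ge m+r)\le e^{-r^2/2}$ for $r\ge0$, and likewise for the lower tail. This follows from Gaussian concentration, because $\mu$ is a 1-Lipschitz image of the standard normal law (Caffarelli 2000).

**(F3)** If $\lambda$ has independent coordinates with the Laplace density $e^{-|x|}/2$ and $f$ is $v$-Lipschitz, then $\operatorname{Var}f(\lambda)\le4v^2$ (Bobkov and Ledoux 1997).

**(F4)** Linear images of log-concave laws are log-concave, and a log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation (Lovász and Vempala 2007). A seminorm $N$ of a log-concave vector satisfies $EN^2\le C(EN)^2$ (Borell 1974).

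**(F5)** Let $\epsilon_i$ be independent uniform signs. If the functions $\phi_i$ are $L$-Lipschitz, then $E\sup_t\sum_i\epsilon_i\phi_i(t_i)\le L\,E\sup_t\sum_i\epsilon_it_i$ (Ledoux and Talagrand 1991, Section 4.5). A seminorm $N$ of $(\epsilon_i)$ satisfies $EN^2\le2(EN)^2$ (Latała and Oleszkiewicz 1994).

#### 2.1.1 Hiding a Good Decision

In this subsection, $\mu$ is a standard normal law conditioned on a symmetric convex body $\mathcal C\subset\mathbb R^d$. Each $g\in\mathcal C$ determines a strictly positive probability mass function $K_g$ on a finite set, measurably in $g$. We assume that for some $0<\eta\le1$,

$$\sum_y\frac{K_g(y)^2}{K_{g'}(y)}\le\exp\Big(\frac\eta2|g-g'|^2\Big)\qquad\text{for all }g,g'\in\mathcal C.\tag{2}$$

For $\mu(A)>0$, write $K_A=\int K_g\,\mu(dg\mid A)$, and let $K=K_{\mathcal C}$. The first lemma says that an observation reveals only about a fraction $\eta$ of the information in an event $A$.

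**Lemma 1** Let $0<\delta<1$, $M_A=4\delta^{-3}\mu(A)^{-\eta}$ and $F=\{y:K_A(y)>M_AK(y)\}$. Then $K_A(F)\le2\delta$.

*Proof.* By definition, $K(F)\le1/M_A$. Suppose $K_A(F)>2\delta$. Then $A'=\{g\in A:K_g(F)\ge\delta\}$ has $\mu(A')\ge\delta\mu(A)$.

Let $r$ be a median of the distance to $A'$. By (F2), $\mu(A')\le e^{-r^2/2}$. The Cauchy–Schwarz inequality and (2) give $K_g(F)^2\le K_{g'}(F)e^{\eta|g-g'|^2/2}$. Hence every $g'$ within distance $r$ of $A'$ satisfies

$$K_{g'}(F)\ge\delta^2e^{-\eta r^2/2}\ge\delta^2\mu(A')^\eta\ge\delta^3\mu(A)^\eta .$$

These points have measure at least $1/2$. Thus $K(F)\ge2/M_A$, a contradiction. ∎

**Lemma 2** Let $(u_\theta)_{\theta\in T}$ be a finite family with Gaussian width $w$ and $\max_\theta|u_\theta|=\sigma$. Let $V\subseteq\mathcal C$ have $\mu(V)\ge e^{-\ell}$, where $\ell\ge1$, and let $\tau:V\to T$ be measurable. There are a set $S\subseteq\tau(V)$ and a probability measure $\nu$ on $\{g\in V:\tau(g)\in S\}$ such that

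$$\Big\|\int K_g\,\nu(dg)-K_V\Big\|_1\le\frac1{20}\tag{3}$$

and, for a universal constant $C_1$,

$$\mu\Big(\max_{\theta\in S}\langle g,u_\theta\rangle>C_1\big(\sqrt\eta\,w+\sigma\sqrt\ell\big)\ \Big|\ V\Big)\le\frac1{20}.\tag{4}$$

*Proof.* Take the partitions from (F1). We may assume that they eventually consist of singletons. Let $k_0\ge0$ be the least integer with $\eta2^{k_0}\ge\ell$, so that $\ell\le\eta2^{k_0}\le2\ell$. Put $\mathcal B_j=\mathcal A_{k_0+j}$ for $0\le j\le J$, where $\mathcal B_J$ consists of singletons. When applying $\mu$ or $K$ to a cell $A$, we identify it with $\{g\in V:\tau(g)\in A\}$. Set

$$\delta_j=2^{-j}/200,\qquad L_j=\big\lceil4\delta_j^{-5}\exp(3\cdot2^j\ell)\big\rceil,\qquad N_j=L_0\cdots L_j .$$

Then $\log N_j\le C2^j\ell$.

Grow a random tree whose root, at level $-1$, has label $V$. Each node at level $j-1$ receives $L_j$ children. Their labels are cells of $\mathcal B_j$, drawn independently according to $\mu$ conditioned on the parent's label. Thus every label at level $j$ has marginal probabilities $\mu(A\mid V)$.

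Let $\bar K_j$ be the average of $K_A$ over the $N_j$ nodes at level $j$, and let $\bar K_{-1}=K_V$. Given the earlier levels, the labels at level $j$ are independent and $\bar K_j$ has mean $\bar K_{j-1}$.

Split $K_A=K_A'+K_A''$, where $K_A'=K_A\mathbf 1\{K_A\le M_AK\}$ and $M_A$ is defined with $\delta=\delta_j$. By Lemma 1, the terms $K_A''$ and their conditional means contribute at most $4\delta_j$ to $\|\bar K_j-\bar K_{j-1}\|_1$. For the terms $K_A'$, conditional independence and Cauchy–Schwarz bound the expected contribution by

$$\sum_y\Big(\frac{E\,K_A'(y)^2}{N_j}\Big)^{1/2}\le\Big(\frac1{N_j}E\sum_y\frac{K_A'(y)^2}{K(y)}\Big)^{1/2}\le\Big(\frac{E\,M_A}{N_j}\Big)^{1/2}.$$

By Jensen's inequality,

$$E\,\mu(A)^{-\eta}\le\big(|\mathcal B_j|/\mu(V)\big)^\eta\le\exp(3\cdot2^j\ell),$$

so this contribution is at most $\delta_j$. Summing over levels gives $E\|\bar K_J-K_V\|_1\le5\sum_j\delta_j\le1/20$.

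Fix a tree with $\|\bar K_J-K_V\|_1\le1/20$. Let $S$ consist of the decisions labeling its leaves, and let $\nu$ be the average of $\mu(\cdot\mid A)$ over its leaves. This proves (3).

For (4), choose a representative of each cell. If $\theta\in S$ and $\theta_j$ represents its cell in $\mathcal B_j$, then

$$u_\theta=u_{\theta_0}+\sum_{j=1}^J(u_{\theta_j}-u_{\theta_{j-1}}).$$

The term of index $j$ is determined by a node at level $j$, so it takes at most $N_j$ values. Its norm is at most $\sigma$ for $j=0$, and at most $\operatorname{diam}A_{k_0+j-1}(\theta)$ for $j\ge1$. Put

$$r_j=\sqrt{2\log(N_je^\ell/\delta_j)}\le C\sqrt{2^j\ell}\le C\sqrt\eta\,2^{(k_0+j)/2}.$$

Linear functions have median zero under $\mu$. By (F2) and a union bound, outside a set of measure $e^{-\ell}\sum_j\delta_j\le\mu(V)/100$, every term $u$ of every index $j$ satisfies $\langle g,u\rangle\le r_j|u|$. For such $g$ and all $\theta\in S$,

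$$\langle g,u_\theta\rangle\le C\sigma\sqrt\ell+C\sqrt\eta\sum_k2^{k/2}\operatorname{diam}A_k(\theta).$$

Now (F1) gives (4). ∎

#### 2.1.2 Proof of Theorem 1

For (i), we may approximate $T$ by finite subsets and rescale $h$. So let $T$ be finite and $D=1$. We let the estimator observe the indices $Y\in\{1,\dots,n\}^n$ of the sampled points, which can only help it. Define

$$t_{\theta,i}=\frac{h(x_i;\theta)-\hat H(\theta)}n,\qquad v=\max_{\theta\in T}|t_\theta|,\qquad\|a\|_T=\max_{\theta\in T}|\langle a,t_\theta\rangle| .$$

The coordinates of each $t_\theta$ sum to zero. Let $W_1,\dots,W_n$ be independent standard exponentials with average $\bar W$. Then $q=W/(n\bar W)$ has law $\Pi$ and is independent of $\bar W$. Moreover, $\langle W,t_\theta\rangle=\bar W\,(H_q-\hat H)(\theta)$. It follows that

$$1=E\|W\|_T=E\|W-\mathbf 1\|_T\le v\sqrt n,\tag{5}$$

$$E\max_\theta\big|(H_q-\hat H)(\theta)-\langle W,t_\theta\rangle\big|=E|1-\bar W|\le n^{-1/2}\le v.\tag{6}$$

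*Step 1: a single decision.* Choose $\theta$ with $|t_\theta|=v$, and draw $q\sim\Pi$. Given $Y$, the law of $q$ is Dirichlet, with parameters that are at least one and sum to $2n$. This law is log-concave, and its mean $\bar q$ has all coordinates at least $1/(2n)$. Therefore

$$\operatorname{Var}(H_q(\theta)\mid Y)=\frac{\operatorname{Var}_{\bar q}h(\cdot\,;\theta)}{2n+1}\ge\frac{nv^2/2}{2n+1}\ge\frac{v^2}6 .$$

By (F4), any estimator is within $\delta$ of $H_q(\theta)$ with overall probability at most $5\delta/v$. Success with probability $2/3$ throughout $\mathcal Q$ would make this probability at least $1/3$. Taking $S=\{\theta\}$ gives

$$\mathcal E^*(T,\mathcal Q)\ge v/15.\tag{7}$$

Fix a universal $s\in(0,1/10]$ with $(280C_1+20)s\le1/100$, and put

$$\ell=\log\big(5+500(R+80)/s\big)\le C\log(2+R).$$

Since $\ell\ge1$, there is a universal $c_0>0$ such that $v\ell\le c_0$ implies

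$$v\le\frac1{200},\qquad20v\le\frac s{100},\qquad C_1\sqrt{200v\ell}\le\frac1{100}.\tag{8}$$

If $v\ell>c_0$, then (7) proves (i). We assume (8) from now on.

*Step 2: a Gaussian component of the Dirichlet weights.* Let $a_i,g_i$ be independent standard normal vectors in $\mathbb R^2$, and let $\kappa=\sqrt{1-s^2}\ge0.99$. Realize the exponentials as

$$W_i=\tfrac12|\kappa a_i+sg_i|^2=\kappa^2W_i^0+\kappa s\lambda_i+s^2W_i^1,$$

where $W_i^0=|a_i|^2/2$, $W_i^1=|g_i|^2/2$ and $\lambda_i=\langle a_i,g_i\rangle$. Both $W^0$ and $W^1$ have the law of $W$. The $\lambda_i$ are independent Laplace variables, so $\lambda$ has the law of a difference of two independent copies of $W$. By (5) and Jensen's inequality,

$$1\le E\|\lambda\|_T\le2.\tag{9}$$

Let $I=\{i:|g_i|\le|a_i|\}$, $\zeta_i=\lambda_i\mathbf 1\{i\in I\}$ and $\zeta'=\lambda-\zeta$. Exchanging $a_i$ and $g_i$ shows that $I$ is a uniformly random subset, independent of $\lambda$. In particular, $\zeta$ and $\zeta'$ have the same law. The triangle inequality, Jensen's inequality and (9) give $1/2\le E\|\zeta\|_T\le2$.

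Condition on $\omega=(a,I,(g_i)_{i\notin I})$. Then $g=(g_i)_{i\in I}$ has law $\mu$, the standard normal law conditioned on the product of discs $\mathcal C=\prod_{i\in I}\{|g_i|\le|a_i|\}$. Define the following functions of $\omega$:

$$u_\theta=(t_{\theta,i}a_i)_{i\in I},\qquad b(\theta)=\hat H(\theta)+\kappa^2\langle W^0,t_\theta\rangle+\kappa s\langle\zeta',t_\theta\rangle .$$

By (5) and (6),

$$H_q(\theta)=b(\theta)+\kappa s\langle g,u_\theta\rangle+\operatorname{rem}(\theta),\qquad E\max_\theta|\operatorname{rem}(\theta)|\le s^2+v.\tag{10}$$

We also have $E\max_\theta|b-\hat H|\le1+2s\le2$.

Let $w$ and $\sigma$ be the Gaussian width and the largest norm of $(u_\theta)$. Restoring the coordinates outside $I$ can only increase the width, so $Ew\le2$ by (9). Next we symmetrize and apply (F5) conditionally on $(|\lambda_i|)$. Since $x\mapsto x^2$ is $2v$-Lipschitz on $[-v,v]$,

$$E\sigma^2\le2v^2+2E\max_\theta\sum_i\lambda_it_{\theta,i}^2\le2v^2+4vE\|\lambda\|_T\le10v .$$

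Finally, consider the gain $G=\max_\theta\langle g,u_\theta\rangle=\max_\theta\langle\zeta,t_\theta\rangle$. For any fixed $\theta_1\in T$,

$$\|\zeta\|_T\le|\langle\zeta,t_{\theta_1}\rangle|+\max_\theta\langle\zeta,t_\theta\rangle+\max_\theta\langle-\zeta,t_\theta\rangle .$$

The $\zeta_i$ are independent and symmetric with variance one. Taking expectations gives $EG\ge1/4-v/2$. Each $\zeta_i$ has the law of $\operatorname{sign}(\lambda_i)(|\lambda_i|-\log2)^+$, a 1-Lipschitz function of $\lambda_i$. So (F3) gives $\operatorname{Var}G\le4v^2$.

*Step 3: a good event.* By the inequalities of Chebyshev and Markov, together with (5) and (8), each of the following six conditions fails with probability at most $1/20$:

$$G\ge\tfrac18,\qquad\bar W\ge\tfrac12,\qquad w\le40,\qquad\sigma^2\le200v,$$

$$\max_\theta|b-\hat H|\le40,\qquad\max_\theta|\operatorname{rem}|\le20(s^2+v).$$

With probability at least $1/5$, all six hold and $q\in\mathcal Q$. Fix an $\omega$ for which this event has conditional probability at least $1/5$. We may assume that all $a_i\ne0$ and that $W_i>0$ for $i\notin I$. The set $I$ is nonempty because $G$ can be positive.

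Let $\tau(g)$ maximize $\langle g,u_\theta\rangle$, with ties broken in a fixed order. The values of $b$ are covered by at most $1+100(R+80)/s$ intervals of length $s/100$. Hence there are a number $b_0$ and a subset $V$ of the good event such that

$$\mu(V)\ge e^{-\ell},\qquad b(\tau(g))\in[b_0,b_0+s/100]\quad\text{for all }g\in V.\tag{11}$$

*Step 4: the observation law satisfies (2).* Let $K_g=q^{\otimes n}$ be the law of $Y$. Take $g,g'\in\mathcal C$, and mark the quantities belonging to $g'$ by primes. For $i\in I$, the number $\alpha_i=|\kappa a_i+sg_i|$ lies between $(\kappa-s)|a_i|$ and $(\kappa+s)|a_i|$. Thus $\alpha_i/\alpha_i'\le5/4$, and

$$\frac{(W_i-W_i')^2}{W_i'}=\frac12\Big(1+\frac{\alpha_i}{\alpha_i'}\Big)^2(\alpha_i-\alpha_i')^2\le3s^2|g_i-g_i'|^2 .$$

The total weight $\Sigma=\sum_iW_i$ varies by a factor of at most two over $\mathcal C$. It is at least $n/2$ on $V$, and hence at least $n/4$ everywhere. For every real $k$ we have $\sum_i(q_i-kq_i')^2/q_i'=\chi^2(q\|q')+(1-k)^2$. Choosing $k=\Sigma'/\Sigma$ gives

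$$\chi^2(q\|q')\le\frac{\Sigma'}{\Sigma^2}\sum_i\frac{(W_i-W_i')^2}{W_i'}\le\frac{24s^2}n|g-g'|^2 .$$

The left side of (2) equals $(1+\chi^2(q\|q'))^n$. So (2) holds with $\eta=48s^2\le1$.

*Step 5: two indistinguishable scenarios.* Apply Lemma 2 to obtain $S$ and $\nu$. Both $\nu$ and $\mu(\cdot\mid V)$ produce only weights $q\in\mathcal Q$.

Under $\nu$, the decision $\tau(g)$ belongs to $S$. By (8), (10), (11) and the choice of $s$,

$$z_S(q)\ge b_0+\kappa s/8-20(s^2+v)\ge b_0+0.10\,s .$$

Under $\mu(\cdot\mid V)$, we use (4) and $S\subseteq\tau(V)$. With probability at least $19/20$,

$$z_S(q)\le b_0+\frac s{100}+sC_1\big(280s+\sqrt{200v\ell}\big)+20(s^2+v)\le b_0+0.04\,s .$$

Suppose that an estimator has error at most $\delta<0.03\,s$ with probability at least $2/3$ throughout $\mathcal Q$. The event $\{\tilde z>b_0+0.07\,s\}$ then has probability at least $2/3$ in the first scenario and at most $1/3+1/20$ in the second. This contradicts (3). Therefore $\mathcal E(S,\mathcal Q)\ge0.03\,s$, which proves (i).

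For (ii), draw $q\sim\Pi$ and let $\hat q$ be the vector of empirical frequencies of $Y$. The posterior mean $\bar q$ is the average of $\hat q$ and the uniform vector. By Jensen's inequality,

$$E\sup_T|H_{\hat q}-\hat H|=2E\sup_T|H_{\bar q}-\hat H|\le2D .$$

Hence $E\sup_T|H_{\hat q}-H_q|\le3D$. Let $\mathcal Q$ consist of the $q$ for which the conditional mean of this supremum, given $q$, is at most $6D$. Markov's inequality gives $\Pi(\mathcal Q)\ge1/2$. The supremum bounds $|z_S(\hat q)-z_S(q)|$ for all $S\subseteq T$, and a second use of Markov's inequality gives the constant 18. ∎

### 2.2 The Dirichlet Credible Interval

The Dirichlet method reports the posterior law of the optimal value. We next express the lower bound through that law, with no logarithm and no condition on the range. Let

$$B=E_\Pi\big|z_\Theta(q)-\sup\nolimits_\Theta\hat H\big| .$$

By Markov's inequality, the equal-tailed $(1-\beta)$ credible interval has length at most $4B/\beta$.

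**Theorem 2** Under Assumption 1, $\mathcal E^*(\Theta,\mathcal Q)\ge cB$ for all points $x_1,\dots,x_n$ and every measurable $\mathcal Q$ with $\Pi(\mathcal Q)\ge1/2$.

The proof uses a standard peeling argument.

**Lemma 3** Let $f$ be a deterministic function and $F$ a random function on a finite set. Let $U_r$ be the maximum of $|F-f|$ over $\{f\ge\max f-r\}$. If $EU_r^2\le Am^{3/2}r^{1/2}$ for all $r\ge m>0$, then

$$E|\max F-\max f|\le(\sqrt A+2A)\,m .$$

*Proof.* We have

$$|\max F-\max f|\le U_m+\sum_{j\ge0}\big(U_{2^{j+1}m}-2^jm\big)^+ .$$

Use $(x-r)^+\le x^2/(4r)$, take expectations, and sum the geometric series. ∎

*Proof of Theorem 2.* By bounded convergence, it suffices to treat finite $\Theta$. Put

$$\Lambda=\max_{T\subseteq\Theta}\frac{D(T)}{\log(2+R(T)/D(T))},$$

where a term with $D(T)=0$ counts as zero. Theorem 1 gives $\mathcal E^*(\Theta,\mathcal Q)\ge c\Lambda$. For every $T$, either $D(T)\le\Lambda$ or $D(T)\le\Lambda\log(2+R(T)/\Lambda)$. Consequently

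$$D(T)^2\le C\big(\Lambda^2+\Lambda^{3/2}R(T)^{1/2}\big).\tag{12}$$

If $\Lambda=0$, then $B=0$. Otherwise take $f=\hat H$, $F=H_q$ and $m=\Lambda$ in Lemma 3. The set $\{\hat H\ge\max\hat H-r\}$ has range at most $r$, so (F4) and (12) verify the hypothesis with a universal $A$. Thus $B\le C\Lambda$. ∎

### 2.3 Minimaxity of SAA

We now let $\mathcal P$ be the family of all distributions of $X$. Define

$$e_n=\sup_{S\subseteq\Theta}\sup_{P}E\big|z_S(\hat P)-z_S(P)\big|,\qquad\rho_n=\sup_PE\sup_{\theta\in\Theta}\big|H_{\hat P}(\theta)-H_P(\theta)\big| .$$

These are the worst-case error of SAA and the worst-case uniform deviation.

**Theorem 3** Under Assumption 1:

(i) $c\,e_n\le\mathcal E^*(\Theta,\mathcal P)\le3e_n$.

(ii) Let $\mathcal E^*_\phi$ be the same quantity for the objective $h(x;\theta)-\phi(\theta)$, where $\phi$ is a known bounded cost. Then $c\,\rho_n\le\sup_\phi\mathcal E^*_\phi\le3\rho_n$.

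*Proof.* SAA and Markov's inequality give both upper bounds.

For the lower bounds, we first compare the spread with sampling error. Let $k=\lfloor n/2\rfloor\ge n/3$ and $\epsilon_j=\operatorname{sign}(W_{2j-1}-W_{2j})$. Given these signs, $W_{2j-1}$ and $W_{2j}$ have means $1+\epsilon_j/2$ and $1-\epsilon_j/2$. Since $D(T)=E\|W\|_T$, Jensen's inequality gives

$$D(T)\ge\frac1{2n}E_\epsilon\sup_{\theta\in T}\Big|\sum_{j=1}^k\epsilon_j\big(h(x_{2j-1};\theta)-h(x_{2j};\theta)\big)\Big|.\tag{13}$$

Now draw $x_1,\dots,x_n$ independently from $P$, so that $\hat H=H_{\hat P}$. Square (13), apply (F5), and take expectations. The signs can be dropped by symmetry. By Jensen's inequality, replacing each $h(x_{2j};\theta)$ by $H_P(\theta)$ can only decrease the right side. Also, the second moment of the uniform deviation at sample size $n$ is at most that at sample size $k$, because a sample mean is the average of its subsample means. For every fixed $T$ we obtain

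$$E\sup_T|\hat H-H_P|^2\le72\,E\,D(T)^2.\tag{14}$$

For (ii), inequality (14) provides points $x_1,\dots,x_n$ with $D(\Theta)\ge\frac19E\sup_\Theta|H_{\hat P}-H_P|$. Take $\phi$ to be the function $\hat H$ of these points. This makes the range zero and leaves the spread unchanged, so Theorem 1 applies.

For (i), by bounded convergence it suffices to bound the SAA error for a finite set $S$ and a fixed $P$. Define $\Lambda$ as before, with $S$ in place of $\Theta$. It is now a bounded random variable. Put $m=(E\Lambda^2)^{1/2}$. Theorem 1 holds for every realization of the points, so $\mathcal E^*(\Theta,\mathcal P)\ge cm$. If $m=0$, then the SAA error is zero by (14), so assume $m>0$.

Let $S_r=\{\theta\in S:H_P(\theta)\ge z_S(P)-r\}$, $U_r=\max_{S_r}|\hat H-H_P|$ and $u_r=(EU_r^2)^{1/2}$. Since $R(S_r)\le r+2U_r$, inequalities (12) and (14) and Hölder's inequality give

$$u_r^2\le C\big(m^2+m^{3/2}(r+2u_r)^{1/2}\big).$$

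Let $r\ge m$. If $u_r\le r$, this yields $u_r^2\le Cm^{3/2}r^{1/2}$. If $u_r>r$, it yields $u_r\le Cm$, and the same conclusion follows. Lemma 3, with $f=H_P$ and $F=\hat H$, gives $E|z_S(\hat P)-z_S(P)|\le Cm$. ∎

## 3 LIMITS ON QUANTIFYING THE OPTIMALITY GAP

The gap of a given candidate $\theta_0\in S$ is $\Delta_S(\theta_0;q)=z_S(q)-H_q(\theta_0)$. Noise common to all decisions cancels from the gap, so the relevant spread is that of differences. Fix $T\subseteq\Theta$ and a reference decision $\hat\theta\in T$. Let $D^\circ$ be the spread of $T$ for the objective $h(x;\theta)-h(x;\hat\theta)$.

A natural choice takes $\hat\theta$ to maximize $\hat H$, and $T$ to consist of the decisions within $r$ of that maximum. The condition $r\le D^\circ$ is then a Dirichlet version of the fixed-point condition in localized excess risk bounds (Koltchinskii 2006).

**Theorem 4** Under Assumption 1, suppose that $D^\circ>0$, $R(T)\le D^\circ$ and $\Pi(\mathcal Q)\ge1/2$. There are a finite $S\subseteq T$ and a candidate $\theta_0\in S$ such that every estimator $\tilde\Delta$ based on $n$ observations satisfies

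$$\sup_{q\in\mathcal Q}\Pr\nolimits_q\big(|\tilde\Delta-\Delta_S(\theta_0;q)|>cD^\circ\big)>1/9 .$$

On the other hand, $E_\Pi\Delta_S(\theta_0;q)\le3D^\circ$ for all $S\subseteq T$ and $\theta_0\in S$.

The unavoidable error is therefore at least a constant fraction of the posterior mean of the gap itself.

*Proof.* Apply Theorem 1 to $h(x;\theta)-h(x;\hat\theta)$. For a suitable $c$, it gives a finite $S'\subseteq T$ such that $z_{S'}(q)-H_q(\hat\theta)$ cannot be estimated on $\mathcal Q$ within $3cD^\circ$ with failure probability at most $1/3$. Choose $\theta_1\in S'$ and put $S''=\{\theta_1,\hat\theta\}$. Then

$$z_{S'}(q)-H_q(\hat\theta)=\Delta_{S'}(\theta_1;q)+\Delta_{S''}(\hat\theta;q)-\Delta_{S''}(\theta_1;q).$$

By a union bound, one of these three gaps has the stated property. The last claim follows from $E_\Pi\Delta_S(\theta_0;q)\le R(T)+2D^\circ$. ∎

## 4 COMPARISON WITH EARLIER RESULTS

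Vapnik (1998) shows that consistency of empirical optimization on all level-set restrictions is equivalent to one-sided uniform convergence. That result is asymptotic and concerns one estimator. Theorem 3 concerns all estimators at each sample size. Lower bounds on the regret of a decision, such as those of Yang and Yuan (2026) for linear problems, address a different task, since values can be easier to estimate than decisions.

The closest precedent for our construction is in property testing. Goldreich, Goldwasser, and Ron (1998) use random and pseudorandom families to exhibit properties that are nearly as hard to test as to learn. Blais, Ferreira Pinto, and Harms (2021) prove testing lower bounds in terms of VC dimension, with a logarithmic loss and an additional combinatorial condition. Here a hard family is found inside every bounded real-valued objective, and Theorems 2 and 3 lose only a constant.

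Several ingredients are borrowed. The step from one tree level to the next in Lemma 2 is the soft-covering argument of Wyner (1975) and Han and Verdú (1993), and layered versions appear in Cuff (2013). Lemma 1 combines a change of measure with concentration, as in Ahlswede, Gács, and Körner (1976). Our contribution is to run soft covering along the partitions of Talagrand's theorem, and to find a Gaussian component of the Dirichlet weights to which this applies.

The results have four limitations.

- The constants are small and have not been optimized, so constant-factor improvements over SAA remain possible and may matter in practice.
- The hard set $S$ is obtained by a probabilistic argument and can be very large.
- The bounds are minimax over a family of distributions. They do not exclude short intervals at a particular distribution, and they do not assert frequentist coverage of the Dirichlet interval.
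- A finite constraint is generally not convex. When $h$ is linear in $\theta$, it can be replaced by its convex hull without changing the optimal value. For a fixed nonlinear concave $h$, we do not prove that convex constraints suffice.

## 5 AN EXAMPLE: LIPSCHITZ CONCAVE PROGRAMS

Let $\Theta\subset\mathbb R^p$ be compact and convex with $0\in\Theta$, and let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$. Let $\mathcal H$ be the class of measurable objectives, on arbitrary sample spaces, for which every $h(x;\cdot)$ is concave, 1-Lipschitz and zero at the origin. Define

$$\mathfrak R_n=\sup_{\|y_i\|_*\le1}E\max_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\epsilon_i\langle y_i,\theta\rangle\Big| .$$

**Theorem 5** Let $n\ge2$. For every $h\in\mathcal H$ and every $P$, SAA estimates $z_\Theta(P)$ with mean absolute error at most $4\mathfrak R_n$. There is an $h\in\mathcal H$ for which $\mathcal E(\Theta,\mathcal P)\ge c\,\mathfrak R_n$.

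The upper bound uses the known device of linearizing at a true optimizer (Guigues, Juditsky, and Nemirovski 2017; Carmon, Livni, and Yehudayoff 2023). The lower bound is the new part.

*Proof.* Let $\theta_0$ be optimal, and extend each $h(x;\cdot)$ to a concave 1-Lipschitz function on $\mathbb R^p$. The superdifferential of an expectation consists of the expectations of measurable selections of supergradients (Bertsekas 1973). So there are supergradients $y(x)$ at $\theta_0$, with $\|y(x)\|_*\le1$, such that $\langle Ey(X),\theta-\theta_0\rangle\le0$ on $\Theta$. With $\bar y$ their sample mean, concavity gives

$$0\le z_\Theta(\hat P)-H_{\hat P}(\theta_0)\le\max_\theta\langle\bar y-Ey(X),\theta-\theta_0\rangle .$$

By symmetrization, the right side has mean at most $2\mathfrak R_n$. Also,

$$E|H_{\hat P}(\theta_0)-H_P(\theta_0)|\le\|\theta_0\|/\sqrt n\le\sqrt2\,\mathfrak R_n .$$

The last step uses (F5) with all $y_i$ equal to a norming functional of $\theta_0$. This proves the upper bound.

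For the lower bound, assume $\mathfrak R_n>0$. Let the sample space be the dual unit ball, and begin with the objective $\langle x,\theta\rangle$. Take $y_1,\dots,y_k$ attaining $\mathfrak R_k$, where $k=\lfloor n/2\rfloor$. Put $x_{2j-1}=y_j$ and $x_{2j}=-y_j$, with $x_n=0$ if $n$ is odd. The range is zero. Averaging over subsamples shows that $\mathfrak R_k\ge\mathfrak R_n$, so (13) gives spread at least $(k/n)\mathfrak R_k\ge\mathfrak R_n/3$.

Theorem 1, applied to a countable dense subset of $\Theta$, yields a finite $S$ with $\mathcal E(S,\mathcal P)\ge c\,\mathfrak R_n$. Let $d(\theta)$ be the $\|\cdot\|$-distance from $\theta$ to the convex hull of $S$, and define

$$h(x;\theta)=\tfrac12\big(\langle x,\theta\rangle-d(\theta)+d(0)\big).$$

This objective belongs to $\mathcal H$. Since $\|EX\|_*\le1$, the penalty is exact, and the optimal value over $\Theta$ is $\frac12\big(\max_{\theta\in S}\langle EX,\theta\rangle+d(0)\big)$. The lower bound follows. ∎

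To illustrate, take $\Theta=[-1,1]^p$ with the supremum norm. Then $\mathfrak R_n$ has order $\sqrt{p/n}$ for $n\ge p$. Consider first the linear objective with $X$ supported on the signed coordinate vectors. Its optimal value $\|EX\|_1$ is half the $L_1$ distance between the laws of $X$ and $-X$. For $n$ proportional to $p$, it can be estimated with error of order $\sqrt{p/(n\log p)}$ (Jiao, Han, and Weissman 2018), while the worst-case error of SAA has order $\sqrt{p/n}$. Thus the worst case over constraints cannot be omitted from Theorem 3. By Theorem 5, the logarithmic gain does not extend to concave objectives on the same cube, and the proof shows that one known deterministic penalty on a linear objective is enough to remove it.
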